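\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eg}{\varepsilon_g}

\begin{document}
\title{Worst-case on-line learning in coupled perceptrons:\\
a $\ln\ln\alpha$ law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the student and teacher perceptrons of Boll\'e and Koz{\l}owski,
coupled by an Ashkin-Teller interaction, without assuming that the $N$ binary
inputs are uniformly distributed. The two perceptrons have equal field
strengths, and the coupling field is half-Gaussian with a fixed positive
strength. For large $\alpha$ we prove that there is a randomised student whose
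expected number of disagreements with the teacher on $\alpha N$ examples is
$O(N\ln\ln\alpha)$, for every teacher and every input sequence fixed in
advance. This student stores all examples and is not claimed to be efficient.
The best rule of the original analysis accumulates of order $N\ln\alpha$
disagreements on uniform inputs. We also prove a matching lower bound for
large $\alpha\le e^N$. It holds for every student, even when the inputs are
drawn independently from one fixed, unknown distribution.
\end{abstract}

\section{Introduction}
A network that learns on-line is in use while it is being trained. A natural
measure of its performance is therefore the total number of examples on which
it disagrees with its teacher. For a perceptron with $N$ inputs that has seen
$\alpha N$ random examples, this number is on average $N$ times the area under
the learning curve $\eg(\alpha)$.

For independent perceptrons the situation is well understood (see \cite{EV}
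for a review). With uniformly random inputs, in the thermodynamic limit, the
optimised on-line rule gives $\eg\sim0.88/\alpha$ \cite{KC} and the Bayes
student gives $\eg\sim0.44/\alpha$ \cite{OH}. The total thus grows like
$N\ln\alpha$. On unfavourable sequences of binary inputs, of order
$\min(\alpha N,N^2)$ mistakes are unavoidable \cite{L,MT}.

Boll\'e and Koz{\l}owski \cite{BK} joined the student to the teacher by an
Ashkin-Teller interaction. When the coupling field is positive, a conflict is
settled in favour of the network with the larger local field, unless both local
fields exceed the coupling field in size. For uniform inputs the best of their
three rules, the Adatron, gives $\eg\sim0.618/\alpha$, so that the total is
again of order $N\ln\alpha$. They asked whether optimising the learning process
would improve their results.

This coupling has two opposite effects. It forgives errors made close to the
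decision boundary. It also conceals them, because a teacher that gives way does
not correct the student. The first effect alone is covered by work on losses
proportional to the margin \cite{GLSW} and on inverse linear optimisation
\cite{GGK}, where tight bounds independent of the number of examples have
recently been found \cite{S,GGL}. These imply $O(N)$ disagreements for all time
if the student is told what the teacher would have answered without the
coupling. They do not apply when only the coupled answer is seen.

In this paper we determine the net result of the two effects for worst-case
inputs. We take equal field strengths and the positive half-Gaussian coupling
field of \cite{BK}. For all large $\alpha\le e^N$ we show that the smallest
expected number of disagreements that a student can guarantee is
\[
   \Theta(N\ln\ln\alpha),
\]
with constants depending only on the coupling strength. The answer is the same
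for arbitrary input sequences fixed in advance and for independent inputs from
an arbitrary unknown distribution. It corresponds to the area under the curve
$1/(\alpha\ln\alpha)$. Hence, for large $\alpha$, a coupled student with
unrestricted memory does better on its worst sequence than the rules of
\cite{BK}, or the uncoupled Bayes student, do on random inputs. On the other
hand, concealment rules out the bound $O(N)$.

Several of our tools come from earlier work. Mistakes of a Gibbs student were
bounded by its information gain in \cite{HKS}. The method was extended to
partial feedback in \cite{RV}, and to coarse-grained parameters on one or many
scales in \cite{DV,GROS}. The passage from Bayesian to worst-case bounds by
duality follows \cite{BDKP}. Doubly exponential scales are familiar from
posted-price problems \cite{KL,LPS}, where they are due to an asymmetric loss.
Labels that are seen only at a cost occur in apple tasting \cite{HLL}, and
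forcing a perceptron to have geometric weights is a classical device \cite{H}.
The new ingredients are the one-step estimates for a teacher that gives way,
and an input distribution that penalises attempts to obtain its own opinion.

Section \ref{model} defines the model and the two input scenarios. In section
\ref{gibbs} we relate the error of a Gibbs student to the information it gains.
In section \ref{hard} we construct the hard distribution and follow the
information that any student can collect from it. The two theorems are stated
and proved in section \ref{results}, and section \ref{concl} discusses their
scope. Two technical lemmas are proved in the appendices.

\section{The model and the input scenarios}\label{model}
The inputs are vectors $x\in\{\pm1\}^N$. Only normalised couplings enter the
model, so we represent the student and the teacher by unit vectors
$J,B\in\mathbb R^N$, with local fields $h_1=J\cdot x$ and $h_2=B\cdot x$. We
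use the second learning scenario of \cite{BK}, with $\gamma_1=\gamma_2=1$ and
the coupling field of the distribution called $P_+$ there. Thus at every step
$K=\gamma_3h_3$ is drawn independently as $\gamma_3|g|$, with $g$ a standard
Gaussian and $\gamma_3>0$ fixed. Write $[h]_K$ for $h$ truncated to the
interval $[-K,K]$. The outputs of the teacher and of the student are
\begin{equation}\label{map}
  \sigma=\sgn\big(h_2+[h_1]_K\big),\qquad s=\sgn(h_1+K\sigma),
\end{equation}
with $\sgn0=1$. Apart from ties this is the mapping of \cite{BK}: the teacher
answers $\sgn h_1$ if $|h_2|<\min(|h_1|,K)$, and $\sgn h_2$ otherwise.

We shall use two consequences of (\ref{map}), the first of which holds for
almost every $K$:
\begin{align}
  s\ne\sigma\ &\Longleftrightarrow\
      h_1h_2<0\ \text{ and }\ K<\min(|h_1|,|h_2|),\label{dis}\\
  \sigma=1\ &\Longleftarrow\ h_2>0\ \text{ and }\ h_1+h_2>0.\label{safe}
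\end{align}
The letters $c,C$ denote positive constants that depend only on $\gamma_3$ and
may change from line to line. We always take $\alpha$ larger than such a
constant. The density of $K$ is bounded and decreasing, and
$cu\le P(K<u)\le Cu$ for $0<u\le1$.

A \emph{student} is any measurable, possibly randomised, rule that chooses
$J_t$ from the history
$\cH_{t-1}=(J_{t'},x_{t'},K_{t'},\sigma_{t'})_{t'<t}$, before $x_t$ and $K_t$
are shown. By (\ref{map}) the history also determines the student's own past
outputs. The Hebbian, perceptron and Adatron rules of \cite{BK} are students in
this sense. We write $R$ for the expected number of steps $t\le T=\alpha N$
with $s_t\ne\sigma_t$.

\subsection{Arbitrary sequences}
In the first scenario the teacher and the inputs are fixed in advance and are
otherwise unrestricted. They may be chosen with knowledge of the learning rule,
but not of its random numbers or of the $K_t$. We put
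\[
  M_{\rm seq}=\inf_{\rm students}\ \sup_{B,\,x_1,\dots,x_T}R .
\]

\subsection{Arbitrary distributions}
In the second scenario the inputs are drawn independently from a distribution
$\mathcal D$ on $\{\pm1\}^N$ that is not disclosed to the student. The
generalisation error $\eg(J)$ is the probability of $s\neq\sigma$ over
$x\sim\mathcal D$ and $K$, so that $R=\sum_{t\le T}\E\,\eg(J_t)$. We put
\[
  M_{\rm iid}=\inf_{\rm students}\ \sup_{B,\,\mathcal D}R .
\]
Conditioning on the inputs shows that $M_{\rm iid}\le M_{\rm seq}$.

\section{Generalisation error of a Gibbs student}\label{gibbs}
In this section $N\ge8$ and $(B,x_1,\dots,x_T)$ is drawn from a known prior,
under which the inputs may be correlated with $B$ in any way.

\subsection{The student and its information gain}
At step $t$ the student draws $B'$ from the posterior of $B$ given
$\cH_{t-1}$. It then draws a centred Gaussian vector $\zeta$ with covariance
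$({\rm Id}-B'B'^{\sf T})/N$ and uses
\begin{equation}\label{student}
  J_t=\frac{B'+\delta\zeta}{\|B'+\delta\zeta\|},\qquad \delta=\alpha^{-4}.
\end{equation}
The perturbation allows the teacher to prevail when the two fields would
otherwise be almost exactly opposite.

We sort the disagreements by the value of $K$. Let $u_0=(\ln\alpha)^{-2}$ and
$u_j=u_{j-1}^2$, and stop at the first index $j_*$ with $u_{j_*}\le1/\alpha$.
Then $j_*\le C\ln\ln\alpha$ and $u_{j_*}>\alpha^{-2}$. The bands are
$A_0=(u_0,\infty)$ and $A_j=(u_j,u_{j-1}]$ for $1\le j\le j_*$. We also
introduce blurred teachers
\[
  Y_j=B+u_j^2G\quad(0\le j\le j_*),\qquad Y_\infty=B+\delta^2G,
\]
where $G\sim\mathcal N(0,{\rm Id}/N)$ is independent of everything else. Let
$Y'_j$ be formed in the same way from $B'$ and an independent copy $G'$ of $G$.

For the rest of this section fix $t$, and let $P$ denote probability
conditional on $\cH_{t-1}$ and $x_t=x$. Under $P$ the variables $J_t$, $B$ and
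$K$ are independent. The laws of $B$ and $B'$ may differ, because $x$ carries
information about $B$. With $D$ the relative entropy and $I$ the mutual
information, define under $P$
\[
  D_j=D(P_{Y_j}\|P_{Y'_j}),\qquad \cI_j=D_j+I(Y_j;\sigma\,|\,J_t,K).
\]
By the chain rule, $\sum_t\E\,\cI_j$ is the mutual information between $Y_j$
and $\cH_T$. This is at most the mutual information between $Y_j$ and $B$. The
capacity of the Gaussian channel \cite{CT} bounds the latter by
$\frac N2\ln(1+u_j^{-4})$, or by $\frac N2\ln(1+\delta^{-4})$ for $j=\infty$.
Hence
\begin{equation}\label{budget}
  \sum_{t\le T}\E\,\cI_j\le CN\ln\frac1{u_j},\qquad
  \sum_{t\le T}\E\,\cI_\infty\le CN\ln\alpha .
\end{equation}

Keeping only the outcome $\sigma=-1$ in the mutual information gives
\begin{equation}\label{oneside}
  \cI_j\ge \E_{J_t,K}\Big[P(\sigma=-1|J_t,K)\,
      D\big(P_{Y_j|J_t,K,\sigma=-1}\,\big\|\,P_{Y_j}\big)\Big].
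\end{equation}
We also need two standard inequalities. If an event has probability $p$ under
a law $\nu$ and $p'$ under $\nu'$, and $H(p)$ is the binary entropy, then
\begin{equation}\label{kl}
  D(\nu\|\nu')\ge(\sqrt p-\sqrt{p'})^2,\qquad
  D(\nu\|\nu')\ge p\ln(1/p')-H(p).
\end{equation}
The first implies both $p\le2p'+2D(\nu\|\nu')$ and $p'\le2p+2D(\nu\|\nu')$.

\subsection{The error in one band}
For $0\le j\le j_*$ put
\[
  p_j=P(s\ne\sigma,\ K\in A_j),\qquad
  q_j=\min\{P(h_2>u_j/4),\,P(h_2<-u_j/4)\}\le\tfrac12 .
\]
The first lemma says that a disagreement is very informative when $q_j$ is
small. The second says that the student gains information even without a
disagreement when $q_j$ is not small. Since $h_1$ and $K$ have no atoms, ties
have probability zero, and in the proofs we may reverse all signs.

\begin{lemma}\label{rare}
For $0\le j\le j_*$,
\[
  p_j\le\frac{20\,\cI_j}{\ln\big(1/(q_j+\alpha^{-3})\big)}
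      +(6\,\cI_j+3\alpha^{-2})\,P(K\in A_j).
\]
\end{lemma}
\begin{proof}
Write $u=u_j$ and $F_i^\pm(k)=P(\pm h_i>k)$. We may assume $q_j=F_2^-(u/4)$.
The variables $u^2G\cdot x$, $u^2G'\cdot x$ and, given $B'$,
$\delta\zeta\cdot x$ are centred Gaussians with standard deviation at most
$u^2$. As $u\le(\ln\alpha)^{-2}$, each exceeds $u/100$ in size with probability
at most $\alpha^{-3}$. Moreover $1\le\|B'+\delta\zeta\|\le1.1$, except with
probability $\alpha^{-3}$. Outside these exceptional events, for $k\ge u$,
\begin{align*}
 h_1<-k&\Rightarrow Y_j'\cdot x<-0.9k, &
       Y_j\cdot x<-0.9k&\Rightarrow h_2<-k/2,\\
 h_2>k&\Rightarrow Y_j\cdot x>0.9k, &
       Y_j'\cdot x>0.9k&\Rightarrow h_1>k/2 .
\end{align*}
With $\eta=2D_j+\alpha^{-2}$, the first inequality in (\ref{kl}) therefore
gives
\[
  F_1^-(k)\le2F_2^-(k/2)+\eta,\qquad F_2^+(k)\le2F_1^+(k/2)+\eta .
\]
By (\ref{dis}), the probability of a disagreement given $K=k$ is
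\[
  F_1^+(k)F_2^-(k)+F_1^-(k)F_2^+(k)\le5F_1^+(k/2)F_2^-(k/2)+3\eta .
\]
We integrate over $k\in A_j$ and use that the density of $K$ at $k$ is at most
its density at $k/2$. This yields
\[
  p_j\le10P(E)+3\eta P(K\in A_j),\qquad E=\{h_1>K>u/2,\ h_2<-K\}.
\]

Now fix $J_t$ and $K$ with $h_1>K>u/2$. Then $\sigma=-1$ exactly when
$h_2<-K$. The event $Y_j\cdot x<-u/3$ has probability at least $1-\alpha^{-3}$
given $\sigma=-1$, and at most $q_j+\alpha^{-3}$ without this condition. By
(\ref{oneside}), the second inequality in (\ref{kl}) and $q_j\le\frac12$, we
get $\cI_j\ge\frac12P(E)\ln(1/(q_j+\alpha^{-3}))$.
\end{proof}

\begin{lemma}\label{balanced}
If $q_j\ge1/\alpha$ for some $0\le j\le j_*$, then $\cI_\infty\ge cq_j^3$.
\end{lemma}
\begin{proof}
Write $q=q_j$ and $u=u_j$. Let $r_\pm$ be a median of $\pm h_2$ conditional on
$\pm h_2>u/4$. We may assume $r:=r_+\le r_-$. Then
\[
  P(u/4<h_2\le r)\ge q/2,\qquad P(h_2\le-r)\ge q/2 .
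\]
We may also assume $D_\infty<q/10$, since otherwise there is nothing to prove.
Each of $\delta^2G\cdot x$ and $\delta^2G'\cdot x$ exceeds $\delta/4$ in size
with probability at most $\alpha^{-3}$. Passing from $B$ to $Y_\infty$, then to
$Y'_\infty$ by (\ref{kl}), and then to $B'$, we find
\[
  P\big(3\delta\le B'\cdot x\le r+\delta/2\big)
     \ge q/4-q/10-2\alpha^{-3}\ge q/10 .
\]
Fix such a $B'$. If $r\le1$, the variance $1-(B'\cdot x)^2/N$ of $\zeta\cdot x$
lies in $[\frac12,1]$. So with probability at least $c$ we have
$\zeta\cdot x\in[-2,-1]$, and then $0<h_1<r$. If $r>1$, with probability at
least $c$ we have $\zeta\cdot x\ge0$ and $K<1$. In both cases
\[
  P\big(0<[h_1]_K<r\big)\ge cq .
\]

Fix $J_t$ and $K$ in this event. Then $h_2\le-r$ implies $\sigma=-1$, so
$\sigma=-1$ has probability at least $q/2$. In turn $\sigma=-1$ implies
$h_2<0$. Hence the event $Y_\infty\cdot x>u/8$ has probability at most
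$\alpha^{-3}$ given $\sigma=-1$, and at least $q-\alpha^{-3}$ without this
condition. By (\ref{kl}) the relative entropy in (\ref{oneside}) is at least
$q/2$. The product of the three factors is at least $cq^3$.
\end{proof}

\section{A hard distribution and the evolution of information}\label{hard}
We now construct a random teacher together with an input distribution. The
teacher is a sum of contributions on scales $\ell_k=100^{-k}$. At level $k$
there are of order $N/k$ blocks, and each hides one word of a large code, which
we call its \emph{needle}. On a certain test example the teacher's field is
slightly negative for the needle and clearly positive for every other word. A
student that treats the needle like the other words has the larger field, so
the teacher nearly always gives way. To avoid this the student must lower its
own field, and a ladder of further examples penalises that. As a result the
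student pays of order one disagreement per needle, and $\sum_kN/k$ produces the
double logarithm.

Throughout this section $\alpha\le e^N$ and $L=\lfloor(\ln\alpha)^{1/5}\rfloor$,
so that $N\ge L^5$. The levels are $k=k_0,\dots,L$ with
$k_0=\lceil\sqrt L\rceil$. The symbol $o(\cdot)$ refers to $L\to\infty$,
uniformly in $N$ and in the level.

\subsection{The teacher}
Put $m=20L$ and $\theta=2\ell_{k_0}$. We call the first $8m+1$ coordinates the
\emph{ruler} and the others the \emph{bulk}, and write accordingly
\[
  x=(\tau,\xi),\qquad B=(a,b),\qquad J=(w,v).
\]

The ruler serves to produce a prescribed field from binary inputs. It consists
of $m$ groups of eight coordinates and one extra coordinate. The teacher has
weight $a_i=\kappa2^{-i}$ on each coordinate of group $i$, and weight $a_m$ on
the extra one. The factor $\kappa\in(\frac12,1)$ is fixed by
$\|a\|^2=1-\theta^2$. Every value $\tau\cdot a$ is an odd multiple of $a_m$,
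and by binary expansion all odd multiples in $[-2,2]$ occur. For each
$h\in[-1,1]$ we fix a pattern $\tau(h)$ with $|\tau(h)\cdot a-h|\le a_m$.

Let $n$ be the power of two in $(N/4,N/2]$, and let $d_k$ be the power of two
in $[10^8k,2\cdot10^8k)$. Choose a code $\mathcal C_k\subset\{\pm1\}^{d_k}$ of
size $Q_k=\lceil e^{d_k/30000}\rceil$ such that $|y\cdot y'|\le d_k/100$ for
distinct words. A greedy choice works, because by Hoeffding's inequality one
word excludes at most a fraction $2e^{-d_k/20000}$ of the cube. Let $H_{k,i}$,
$1\le i\le n_k=n/d_k-1$, be the non-constant rows of the Sylvester-Hadamard
matrix of order $n/d_k$. These parameters satisfy
\begin{equation}\label{sizes}
  100\ln(1/\ell_k)\le\ln Q_k\le Ck,\qquad cN\le n_k\ln Q_k\le N .
\end{equation}

The needles $z_{k,i}\in\mathcal C_k$ are independent and uniform. We write
$Z_k=(z_{k,i})_{i\le n_k}$ and $Z=(Z_k)_k$. Define
\[
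  b_k=-\frac{\ell_k}{n}\sum_{i=1}^{n_k}H_{k,i}\otimes z_{k,i},\qquad
  b=\sum_{k=k_0}^Lb_k+b_* .
\]
Here $b_k$ occupies the first $n$ bulk coordinates and has norm at most
$\ell_k$. The vector $b_*$ is the non-negative multiple of $(0,\dots,0,1,-1)$
that makes $\|b\|=\theta$. Thus $\|B\|=1$, and $b$ is orthogonal to the
all-ones vector $\mathbf 1$. We write $b_{<k}$ and $b_{\ge k}$ for the partial
sums of the $b_l$.

Let $\xi_{k,i}(y)$ be $H_{k,i}\otimes y$, padded with entries $+1$. For
$\xi=\xi_{k,i}(y)$ we have $\xi\cdot b_*=0$ and
\begin{equation}\label{overlaps}
  \xi\cdot b_k=-\ell_k\frac{y\cdot z_{k,i}}{d_k},\qquad
  |\xi\cdot b_l|\le\ell_l\quad(l>k),\qquad
  |\xi\cdot b_{<k}|\le2L\theta\le\tfrac14 .
\end{equation}
Indeed, the rows of a Sylvester matrix are tensor products of rows of smaller
ones. So $\xi$ is orthogonal to all but at most one term of $b_l$ if $l\ge k$,
and to all but at most $d_k/d_l\le2L$ terms if $l<k$. Each term contributes at
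most $\ell_l$ in size.

\subsection{The examples}
Define rungs $\mu_r=0.6\,(3/2)^r$ for $0\le r\le r_k$, where $r_k$ is the
largest $r$ with $\mu_r\ell_k\le\frac12$. Then $r_k\le12k$ and
$\mu_{r_k}\ell_k>\frac13$. The distribution $\mathcal D_Z$ is a mixture of
three types of example.
\begin{description}
\item[Ladder examples.] Level $k$ and rung $r$ are chosen with probability
$f_{k,r}=e^{-kL^3}\ell_k^{3(1-r)}$. A block $i\le n_k$, a word
$y\in\mathcal C_k$ and a number $\omega\in[-0.005,0.005]$ are drawn uniformly,
and
\[
  \xi=\xi_{k,i}(y),\qquad
  \tau=\tau\big((\mu_r+\omega)\ell_k-\xi\cdot b_{<k}\big).
\]
This input depends on $Z$ only through $Z_{<k}$.
\item[Dense examples.] With probability $f=2^{-10m}$ we take
$x=(\tau(0.01),\xi)$, with $\xi$ uniform.
\item[Calibration examples.] With the remaining probability we take
$x=(\tau,\pm\mathbf1)$, with $\tau$ and the sign uniform.
\end{description}
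The ladder examples of level $k$ have total probability at most
$e^{-kL^3+CL^2}$. So all ladder examples together have probability at most $f$,
and the calibration examples have probability at least $\frac12$. For a dense
example, Hoeffding's inequality gives
\begin{equation}\label{dense}
  P(h_2\le0.005)\le e^{-c/\theta^2}\le\alpha^{-2}.
\end{equation}

Let $\lambda$ be the mean of $w$ over the first group, divided by $a_1$. We
call $J$ \emph{regular} if
\[
  0.99\le\lambda\le1.01\qquad\text{and}\qquad\|w-\lambda a\|_1\le2^{-19L}.
\]
Note that $2^{-19L}=o(\ell_L^2)$. The dense and calibration examples are there
to enforce regularity. The following lemma is proved in appendix \ref{appA}.

\begin{lemma}\label{ruler}
If $J$ is not regular, then $\eg(J)\ge cf$ for every $Z$.
\end{lemma}

Consider a regular $J$ and a ladder example. Put $\chi=1$ if $y=z_{k,i}$ and
$\chi=0$ otherwise, and define
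\[
  \rho=\rho_{k,i}(y)=\frac{\xi\cdot b_{<k}-\xi\cdot v/\lambda}{\ell_k}.
\]
This number measures how far the student lowers its field on the word $y$. It
does not depend on $r$ or $\omega$. By regularity and (\ref{overlaps}),
\begin{equation}\label{fields}
  \Big|\frac{h_1}{\ell_k}-\lambda(\mu_r-\rho)\Big|\le0.01,\qquad
  \Big|\frac{h_2}{\ell_k}-(\mu_r-\chi)\Big|\le0.03 .
\end{equation}

\begin{lemma}\label{cases}
For a regular $J$ and a ladder example of level $k$ and rung $r$, the following
hold for every $\omega$, with probabilities taken over $K$.
\begin{itemize}
\item[(a)] If $\chi=0$ and $\rho\le1.9\mu_r$, then $\sigma=1$.
\item[(b)] If $\chi=0$ and $\rho\ge1.1\mu_r$, then
$P(s\ne\sigma)\ge c\mu_r\ell_k$.
\item[(c)] If $\chi=1$, $r=1$ and $\rho\le1.1\mu_0$, then $\sigma=-1$ exactly
when $s\ne\sigma$, and $P(s\ne\sigma)\ge c\ell_k$.
\item[(d)] If $\chi=1$, $r\ge2$ and $\rho\le1.1\mu_r$, then $\sigma=1$.
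\end{itemize}
\end{lemma}
\begin{proof}
We apply (\ref{fields}), recalling that $\mu_0=0.6$, $\mu_1=0.9$ and
$\mu_2=1.35$. In (a) we have $(h_1+h_2)/\ell_k\ge0.091\mu_r-0.04>0$, and in (d)
we have $(h_1+h_2)/\ell_k\ge0.899\mu_r-1.04>0$. In both cases $h_2>0$, so
(\ref{safe}) applies. In (b), $h_1\le-0.08\mu_r\ell_k$ and
$h_2\ge0.95\mu_r\ell_k$, so (\ref{dis}) applies. In (c), $h_1\ge0.22\ell_k$ and
$-0.13\ell_k\le h_2\le-0.07\ell_k$, so both events coincide with $K<|h_2|$.
\end{proof}

\subsection{Evolution of the information}
Fix a deterministic student. From here on expectations include the average over
$Z$. Put $T_{k_0-1}=0$ and
\[
  T_l=\big\lceil n_lQ_l\,\ell_l^{-2}e^{lL^3}\big\rceil,\qquad k_0\le l\le L .
\]
Then $T_{l-1}\le T_l/2$ and $T_L\le Ne^{L^4+CL}\le T$. We call the steps
$T_{l-1}<t\le T_l$ \emph{window} $l$, and write $R_l$ for the expected number
of disagreements in it. In this window a given pair $(i,y)$ of level $l$ is
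expected to appear $\ell_l^{-2}$ times on rung 1 and $\ell_l$ times on rung 0,
both up to a factor two.

We follow an observer who knows more than the student. At the start of window
$l$ the observer is told $Z_{<l}$. It is also told the list $V_l$ of the $n_l$
numbers $\xi_{l,i}(z_{l,i})\cdot b_{\ge l}$, each rounded to the nearest
multiple of $\ell_l^2$. By (\ref{overlaps}) each entry takes at most $1/\ell_l$
values, so the entropy of this list satisfies
\begin{equation}\label{HV}
  H(V_l)\le n_l\ln(1/\ell_l).
\end{equation}
A ladder example of level $l$, shown in window $l$ to a regular $J_t$, is
called a \emph{probe} if
\[
  r=0,\qquad\text{or}\quad r=1\text{ and }\rho>1.1\mu_0,\qquad\text{or}\quad
  r\ge2\text{ and }\rho>1.1\mu_r .
\]
At each step the observer first receives the \emph{seed}, which consists of
$K_t$ and of all random choices made in drawing $x_t$. The seed is independent
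of $Z$ and of the past, and it allows the observer to recognise a probe. Next,
if the example is a probe, the observer is told $\chi$. Finally it sees $x_t$
and $\sigma_t$.

Let $\cG_l$ be everything the observer knows at the end of window $l$. Let
$S_l$ be $H(V_l)$ plus the entropies of all the $\chi$, $x_t$ and $\sigma_t$
received in this window, each conditional on everything received before it.
Put $\Delta_l=I(Z_{\ge l};\cG_{l-1},Z_{<l})$ for $k_0<l\le L$, and
$\Delta_{k_0}=\Delta_{L+1}=0$. The chain rule and the independence of the
levels give
\begin{equation}\label{evol}
  I(Z_l;\cG_l)+\Delta_{l+1}=I(Z_{\ge l};\cG_l)\le\Delta_l+S_l .
\end{equation}
The next two lemmas say that a good student has to find the needles, and that
it cannot do so cheaply.

\begin{lemma}\label{need}
If $R_l\le NL$, then $I(Z_l;\cG_l)\ge\frac12n_l\ln Q_l$.
\end{lemma}
\begin{proof}
For $t$ in window $l$ let
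$F_{t,i}=\{y\in\mathcal C_l:\rho_{l,i}(y)>1.1\mu_0\}$ if $J_t$ is regular, and
$F_{t,i}=\emptyset$ otherwise. These sets are determined by $\cG_l$. Choose $t$
in the window and $i\le n_l$ uniformly, and abbreviate $F=F_{t,i}$ and
$z=z_{l,i}$. Lemma \ref{ruler}, lemma \ref{cases}(c), and lemma \ref{cases}(b)
on rung 0 give, respectively,
\begin{align*}
  R_l&\ge cfT_l\,P(J_t\text{ not regular})
      \ge cn_l\ell_l^{-1}P(J_t\text{ not regular}),\\
  R_l&\ge cn_l\ell_l^{-1}P(J_t\text{ regular},\ z\notin F),\\
  R_l&\ge cn_l\ell_l^{2}\,\E|F\setminus\{z\}| .
\end{align*}
By (\ref{sizes}) we have $R_l\le CL^2n_l$. So the probability that $z\notin F$
or $|F|>\ell_l^{-3}$ is at most $CL^2\ell_l\le\frac14$. Fix a $t$ for which
this probability, averaged over $i$, is at most $\frac14$. Conditioning in each
block on whether the event occurs, as in Fano's inequality, we obtain
\[
  H(Z_l|\cG_l)\le n_l\big(\ln2+3\ln(1/\ell_l)+\tfrac14\ln Q_l\big)
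     \le\tfrac12n_l\ln Q_l .
\]
Since $H(Z_l)=n_l\ln Q_l$, the lemma follows.
\end{proof}

\begin{lemma}\label{leak}
For every level $l$ we have $S_l\le ClR_l+\frac14n_l\ln Q_l$.
\end{lemma}

The proof goes through the types of example one by one. It is given in appendix
\ref{appB}.

\section{Results}\label{results}
Both theorems refer to the model of section \ref{model}. The constants $c$, $C$
and $\alpha_0$ depend only on $\gamma_3$.

\subsection{Arbitrary sequences}
\begin{theorem}\label{upper}
For $N\ge8$ and $\alpha\ge\alpha_0$ we have $M_{\rm seq}\le CN\ln\ln\alpha$.
For every known prior on the teacher and the inputs, the Gibbs student
(\ref{student}) attains this bound on average.
\end{theorem}
\begin{proof}
Fix a prior. The steps with $K\le u_{j_*}$ contribute at most $CT/\alpha=CN$
expected disagreements. For the band $A_0$, lemma \ref{rare} gives
$p_0\le C\cI_0+3\alpha^{-2}$. By (\ref{budget}) this band contributes at most
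$CN\ln\ln\alpha$.

Let $1\le j\le j_*$ and $u=u_{j-1}$, so that $1/\alpha<u\le(\ln\alpha)^{-2}$
and $P(K\in A_j)\le Cu$. If $q_j\le u^{1/6}$ we use lemma \ref{rare}. If
$q_j>u^{1/6}$, then $p_j\le Cu\le Cu^{1/2}q_j^3$ and we use lemma
\ref{balanced}. In either case
\[
  p_j\le\frac{C\,\cI_j}{\ln(1/u_j)}+\frac{C\,\cI_\infty}{\ln\alpha}
       +3\alpha^{-2}.
\]
By (\ref{budget}) each of these $j_*\le C\ln\ln\alpha$ bands contributes at
most $CN$. So the average of $R$ is at most a number
$\Lambda=CN\ln\ln\alpha$ that does not depend on the prior.

It remains to remove the prior. Regard $R$ as a function on the compact set
$\Omega$ of all $(B,x_1,\dots,x_T)$. Call a student smooth if, at every point
of $\Omega$, each $J_t$ has a density on the sphere. The students
(\ref{student}) are smooth, whichever version of the posterior is used. For a
smooth student and a fixed point of $\Omega$, almost surely
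$h_2+[h_1]_K\ne0$ at all steps. With the same random numbers and coupling
fields, the whole history is then unchanged by a small enough change of $B$. By
bounded convergence, $R$ is continuous on $\Omega$.

An initial random choice between two smooth students is again smooth. So the
functions $R$ of smooth students form a convex set of continuous functions.
Suppose that it does not meet the open convex set of continuous functions that
are everywhere below $\Lambda+1$. The Hahn-Banach and Riesz theorems then give
a probability measure on $\Omega$ under which every smooth student has average
at least $\Lambda+1$. This contradicts the bound for the Gibbs student with
that prior.
\end{proof}

The student need not know $\alpha$. It can restart in phases of
$N\lceil\exp\exp2^i\rceil$ steps, $i=i_0,i_0+1,\dots$, with $i_0$ a large
constant. Phase $i$ costs at most $CN2^i$, and the sum over the phases begun by
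time $\alpha N$ is at most $CN\ln\ln\alpha$.

\subsection{Arbitrary distributions}
\begin{theorem}\label{lower}
For $\alpha_0\le\alpha\le e^N$ we have $M_{\rm iid}\ge cN\ln\ln\alpha$.
Consequently, in this range,
\[
  cN\ln\ln\alpha\le M_{\rm iid}\le M_{\rm seq}\le CN\ln\ln\alpha .
\]
\end{theorem}
\begin{proof}
It suffices to bound the average of $R$ over the pairs $(B,\mathcal D_Z)$ of
section \ref{hard}. By conditioning on its random numbers we may take the
student to be deterministic. If $R_l>NL$ for some $l$, we are done. Otherwise
(\ref{evol}) and lemmas \ref{need} and \ref{leak} give, for every level,
\[
  cN\le\tfrac14n_l\ln Q_l\le ClR_l+\Delta_l-\Delta_{l+1}.
\]
We divide by $l$ and sum. Since $\Delta_l\ge0$ and
$\Delta_{k_0}=\Delta_{L+1}=0$,
\[
  \sum_{l=k_0}^L\frac{\Delta_l-\Delta_{l+1}}l
   =\sum_{l=k_0+1}^L\Delta_l\Big(\frac1l-\frac1{l-1}\Big)\le0 .
\]
Therefore
$\sum_lR_l\ge cN\sum_{l=k_0}^L1/l\ge cN\ln L\ge cN\ln\ln\alpha$.
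\end{proof}

The growth in theorem \ref{lower} is due to the teacher giving way. To see
this, we recall the result of \cite{GGL} on inverse linear optimisation (see
also \cite{S}). There a learner chooses a vector $J_t$, is shown a set of
actions in the unit ball of $\mathbb R^N$, takes the action that is best for
$J_t$, and is told the action that is best for a hidden unit vector $B$. Its
total loss in the objective $B$ can be kept at $O(\sqrt N)$ for every $T$. With
the two actions $\pm x_t/\sqrt N$ the feedback is $\sgn h_2$, and the bound
says that the sum of $|h_2|$ over the steps with $h_1h_2<0$ is $O(N)$. By
(\ref{dis}), a coupled student who was also told $\sgn h_2$ would thus have
$R\le CN$ for all $\alpha$.

\section{Conclusions}\label{concl}
We have determined, up to constant factors, how few disagreements can be
guaranteed in positively coupled perceptrons of equal field strengths when
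nothing is assumed about the distribution of the binary inputs. For
$\alpha_0\le\alpha\le e^N$ the answer is $N\ln\ln\alpha$. The question raised
in \cite{BK} therefore has a positive answer in a strong form, provided the
student may store its examples: the area under a $1/\alpha$ curve can be beaten
by an unbounded factor on every input sequence. The coupling also removes, up
to a constant, the gap between independent inputs and arbitrary sequences,
which is large for uncoupled perceptrons.

The theorems concern the area under the learning curve and not its value at a
single $\alpha$. The lower bound is a worst-case statement, with a distribution
that depends on $N$ and $\alpha$. It does not exclude faster learning for a
particular distribution such as the uniform one. We have made no attempt to
obtain good constants, and we have not treated unequal field strengths or
inputs that react to the current vector $J_t$. Finally, the prior-free student
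is obtained by duality. Whether an efficient update rule attains the same bound
remains open.

\appendix
\section{The error of a student that is not regular}\label{appA}
We prove lemma \ref{ruler}. Suppose first that some $\tau$ has $\tau\cdot a>0$
and $\tau\cdot w<-a_m$. For at least one of the two signs, the calibration
example $(\tau,\pm\mathbf1)$ has $h_1<-a_m$ and $h_2\ge a_m$. It is drawn with
probability at least $2^{-8m-3}$. Hence $\eg(J)\ge c2^{-9m}\ge cf$.

So we may assume that
\begin{equation}\label{cal}
  \tau\cdot w\ge-a_m\quad\text{whenever}\quad\tau\cdot a>0 .
\end{equation}
Let $\bar w_i$ be the mean of $w$ over group $i$, let $w_*$ be its extra
coordinate, and put $\beta=w_*+a_m$. Let $\tau'$ be any pattern on the $m$
groups on which the teacher's field vanishes. Applying (\ref{cal}) to
$(\pm\tau',+1)$ shows that the student's field on $\tau'$ is at most $\beta$ in
size. We use this in two ways.

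First take two patterns with all group sums zero that differ by a swap within
one group. This shows that two weights of the same group differ by at most
$\beta$. Next average over all patterns with sum $4$ in group $i$, sum $-8$ in
group $i+1$, and sum zero in the other groups. This gives
$|\bar w_{i+1}-\bar w_i/2|\le\beta/8$. Since $\bar w_1=\lambda a_1$, induction
yields $|\bar w_i-\lambda a_i|\le\beta/4$ for all $i$.

To bound $\beta$, average (\ref{cal}) over all patterns with sum $2$ in group
$m$, sum zero in the other groups, and extra coordinate $-1$. These have
$\tau\cdot a=a_m$, so $2\bar w_m-w_*\ge-a_m$. Thus
\[
  \beta\le2\bar w_m+2a_m\le2(\lambda+1)a_m+\beta/2 .
\]
From $|\bar w_1|\le8^{-1/2}$ and $a_1>\frac14$ we have $|\lambda|\le2$, so
$\beta\le12a_m$. Every coordinate of $w-\lambda a$ is therefore at most $15a_m$
in size, and
\[
  \|w-\lambda a\|_1\le15(8m+1)2^{-m}\le2^{-19L}.
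\]

As $\|w\|\le1$ and $\|a\|=1-o(1)$, it follows that $\lambda\le1.01$. Since $J$
is not regular, $\lambda<0.99$. On a dense example
$h_1=0.01\lambda+\xi\cdot v+o(1)$. If $\lambda\le-\frac12$, then
$h_1\le-0.004$ with probability at least $\frac12$. If
$-\frac12<\lambda<0.99$, then $\|v\|\ge0.14$. In that case symmetry and the
Paley-Zygmund inequality, with $\E(\xi\cdot v)^4\le3\|v\|^4$, give
$P(\xi\cdot v\le-\|v\|/2)\ge3/32$, and on this event $h_1\le-0.05$. In both
cases (\ref{dis}) and (\ref{dense}) show that a dense example causes a
disagreement with probability at least $c$. Hence $\eg(J)\ge cf$. \qed

\section{The entropy of the observations in one window}\label{appB}
We prove lemma \ref{leak}. Conditional entropy can be split according to events
that the observer already knows. On such an event $U$, a bit contributes at
most $P(U)$. If one of its values is declared the default, it also contributes
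at most
\begin{equation}\label{cross}
  \ln(1/p)\,P(U,\text{ not default})+2p\,P(U,\text{ default})
\end{equation}
for any $p\in(0,\frac12]$, because entropy is bounded by cross-entropy.
Probabilities compared with $\eg(J_t)$ below are taken over the seed, given
$J_t$ and $Z$. Recall that $R_l$ is the sum of $\E\,\eg(J_t)$ over the window.

\medskip\noindent
\emph{1. Ladder examples of level $k>l$.} Given the seed, $(x_t,\sigma_t)$
contains at most $8m+2$ unknown bits. The expected number of these examples up
to time $T_l$ is at most $T_le^{-(l+1)L^3+CL^2}\le Ne^{-L^3/2}$. They
contribute $o(N)$. For all other examples the observer can compute $x_t$ from
the seed, so only $\chi$ and $\sigma_t$ remain to be considered.

\medskip\noindent
\emph{2. Calibration examples.} Here $h_2=\tau\cdot a$ is known, so these
contribute nothing.

\medskip\noindent
\emph{3. Steps at which $J_t$ is not regular.} There are no probes. Dense and
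ladder examples have probability at most $2f\le C\eg(J_t)$ by lemma
\ref{ruler}. Their outputs contribute at most $CR_l$. From now on $J_t$ is
regular.

\medskip\noindent
\emph{4. Dense examples.} By (\ref{dis}) and (\ref{dense}), those with
$h_1<-0.005$ have probability at most $C\eg(J_t)+\alpha^{-2}$. For the others,
$\sigma=1$ unless $h_2\le0.005$, by (\ref{safe}), and we use (\ref{cross}) with
$p=\alpha^{-2}$. The total is at most
$CR_l+CT\alpha^{-2}\ln\alpha=CR_l+o(N)$.

\medskip\noindent
\emph{5. Outputs on ladder examples for which $\chi$ is known.} These are the
examples of level $k<l$ and the probes.

Let $\chi=0$. By lemma \ref{cases}(a) the output is known unless
$\rho>1.9\mu_r$. Suppose that this inequality holds. If $r<r_k$, then
$\rho\ge1.1\mu_{r+1}$. The same block and word appear $\ell_k^{-3}$ times as
often on rung $r+1$, and there they cause a disagreement with probability at
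least $c\ell_k$, by lemma \ref{cases}(b). If $r=r_k$, the example itself causes
a disagreement with probability at least $c$. Summing over $k,r,i,y$, an
example with $\chi=0$ and $\rho>1.9\mu_r$ has probability at most $C\eg(J_t)$.

Let $\chi=1$. From $Z_{<k}$ and $V_k$ the observer knows an approximation
$\hat h_2$ of $h_2$ with error at most $\ell_k^2/2$. The output is known unless
$|\hat h_2+[h_1]_K|\le\ell_k^2/2$, which implies
\begin{equation}\label{close}
  \big|h_2+[h_1]_K\big|\le\ell_k^2 .
\end{equation}
Fix $k,r,i$. The event (\ref{close}) requires $|h_1+h_2|\le\ell_k^2$ or
$|K-|h_2||\le\ell_k^2$. As a function of $\omega$ we have
$h_1+h_2=(1+\lambda)\ell_k\omega+\text{const}+o(\ell_k^2)$. So (\ref{close})
has probability at most $C\ell_k$ over $(\omega,K)$.

By (\ref{fields}), $|h_2|\ge0.07\ell_k$ on every rung, with a sign that does
not depend on $\omega$. If (\ref{close}) holds for some $(\omega,K)$, then for
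that $\omega$ we have $h_1h_2<0$ and $|h_1|\ge0.06\ell_k$. By (\ref{fields})
again, $h_1h_2<0$ and $|h_1|\ge0.04\ell_k$ for every $\omega$. A disagreement
then has probability at least $c\ell_k$. Thus the probability of (\ref{close})
is always at most $C$ times that of a disagreement on the same $k,r,i$ with
$\chi=1$.

Altogether case 5 contributes at most $CR_l$.

\medskip\noindent
\emph{6. Outputs on examples of level $l$ that are not probes.} For $r\ge2$ we
have $\sigma=1$, by lemma \ref{cases}(a) and (d). For $r=1$ we have $\sigma=1$
unless there is a disagreement, by lemma \ref{cases}(a) and (c). The expected
number of examples on rung 1 is at most $2n_lQ_l\ell_l^{-2}$. By (\ref{cross})
with $p=Q_l^{-2}$, and by (\ref{sizes}), the contribution is at most
\[
  2R_l\ln Q_l+4n_l\ell_l^{-2}/Q_l\le ClR_l+o(N).
\]

\medskip\noindent
\emph{7. The bits $\chi$ of probes.} The default is $\chi=0$. On rung 0 every
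word is a probe, so $\chi=1$ has probability $1/Q_l$. The expected number of
these examples is at most $2n_lQ_l\ell_l$. By (\ref{cross}) with $p=1/Q_l$ they
contribute at most $2n_l\ell_l(\ln Q_l+2)=o(N)$.

On the rungs $r\ge1$, once a probe of a block has given $\chi=1$, all later
bits of that block are known. For the remaining probes we use (\ref{cross})
with $p=\ell_l^4$. The value $\chi=1$ occurs among them at most once per block,
and contributes at most $4n_l\ln(1/\ell_l)$. A probe with $\chi=0$ and $r\ge2$
causes a disagreement with probability at least $c\ell_l$, by lemma
\ref{cases}(b). For a probe with $\chi=0$ and $r=1$, the same block and word
appear $\ell_l^3$ times as often on rung 0, and there they cause a disagreement
with probability at least $c\ell_l$. So probes with $r\ge1$ and $\chi=0$ have
probability at most $C\ell_l^{-4}\eg(J_t)$, and they contribute at most $CR_l$.

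\medskip
Adding the seven contributions and (\ref{HV}), we obtain
\[
  S_l\le ClR_l+5n_l\ln(1/\ell_l)+o(N)\le ClR_l+\tfrac14n_l\ln Q_l ,
\]
where the last step uses (\ref{sizes}). \qed

\end{document}
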